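\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sig}{sig}

\title{A short stability proof for boundary-layer control with unstructured uncertainties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boundary-layer control keeps a sliding variable bounded rather than zero, so its analysis must turn that bound into a bound on the tracking error. Li, Liu and Baldi state such a result for an adaptive sign-type controller with an integral finite-time sliding surface, assuming three standard Euler-Lagrange properties and a reference with bounded velocity and acceleration. This brief gives a short, self-contained proof of their theorem, with the same control law and the same error region. One Lyapunov inequality treats all exponents of the law. The error region then follows from a comparison with quadratic damping, because the mean of a nonnegative concave function on an interval is at least half its maximum. The comparison replaces the case analysis of the original proof and closes a gap in it.
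\end{abstract}

\section{Introduction}
Adaptive sliding mode laws can control mechanical systems of unknown structure by estimating a state-dependent bound on the uncertainty \cite{RBF,AISMC}. With autopilots in mind, Li, Liu and Baldi \cite{LLB} combine such a law with a sliding surface that has an integral term and a nonsingular finite-time term. Their Theorem~1 asserts practical finite-time stability and gives an explicit region that the tracking error reaches in finite time. The second assertion is the delicate one: the integral term makes each error component the velocity of a nonlinear oscillator forced by the sliding variable.

Existing tools for this step come from sliding mode control and from the theory of forced oscillations. In the first group, one integrates a linear surface with a repeated pole \cite{Bessa}, or absorbs the sliding variable into a gain of a terminal surface \cite{Yu}. The latter device is adopted in \cite{LLB}, but it does not carry over to surfaces with an integral state (Remark~\ref{rem:gap}). In the second group, Loud \cite{Loud} bounds the ultimate velocity by four times the ratio of forcing to damping, using a phase-plane argument. For a linear spring, Ghisi, Giraudo, Gobbino and Haraux \cite{GGGH} lower the factor to the optimal value two, by explicit computation in three damping regimes. Both results need linear damping. Nonlinear damping is covered by Haraux \cite{Haraux}, but without the explicit constant required here.

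We know of no proof of the theorem besides the one in \cite{LLB}. This brief simplifies it by:
\begin{itemize}
\item[a)] Deriving the error region from one scalar lemma, with no distinction between small and large errors or between damping regimes. The lemma extends the factor two of \cite{GGGH} to bounded solutions with concave damping.
\item[b)] Shortening the Lyapunov analysis. We keep the Lyapunov function and the form of the uncertainty bound from \cite{LLB}, but treat all exponents together and quote no finite-time lemma.
\end{itemize}

Section II gives the setting and the scalar lemma. Section III recalls the controller and proves the theorem. Section IV compares the two proofs.

\textbf{Notations}: Bold symbols are vectors or matrices, and $\|\cdot\|$ is the Euclidean or induced norm. We write $\sig^v(x)=|x|^v\sign(x)$. Scalar functions act on vectors entry by entry. All upper and lower limits are taken as $t\to\infty$.

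\section{Preliminaries and Problem Formulation}
The plant is the Euler-Lagrange (EL) system
\begin{equation}\label{EL}
\mathbf M(\mathbf q)\ddot{\mathbf q}+\mathbf C(\mathbf q,\dot{\mathbf q})\dot{\mathbf q}+\mathbf G(\mathbf q)+\mathbf F(\dot{\mathbf q})+\mathbf d(t)=\mathbf u,
\end{equation}
with $\mathbf q,\mathbf u\in\mathbb R^n$. As in \cite{LLB}, the following hold for some unknown positive constants $c,g,f,d,m_1,m_2$.

\smallskip
\noindent\textbf{Property 1:} $\|\mathbf C\|\le c\|\dot{\mathbf q}\|$, $\|\mathbf G\|\le g$, $\|\mathbf F\|\le f\|\dot{\mathbf q}\|$, $\|\mathbf d\|\le d$.

\smallskip
\noindent\textbf{Property 2:} $\mathbf M$ is symmetric, with eigenvalues in $[m_1,m_2]$.

\smallskip
\noindent\textbf{Property 3:} $\dot{\mathbf M}-2\mathbf C$ is skew symmetric.

\smallskip
The reference $\mathbf q_d$ obeys $\|\dot{\mathbf q}_d\|\le q_m$ and $\|\ddot{\mathbf q}_d\|\le q_{mm}$. The tracking error is $\mathbf e=\mathbf q-\mathbf q_d$, and $\mathbf z(t)=\int_0^t\mathbf e$.

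\begin{remark}[Solutions]
The control will be discontinuous, so solutions are meant in Filippov's sense \cite{Filippov}: they are locally absolutely continuous and satisfy the equations almost everywhere, with $\sign(0)\in[-1,1]$. The usual regularity is understood ($\mathbf M$ is $C^1$; $\mathbf C,\mathbf G,\mathbf F$ are continuous; $\mathbf d$ is measurable; $\dot{\mathbf q}_d$ is locally absolutely continuous). Solutions then exist locally and can be continued while they stay bounded. Uniqueness is not needed.
\end{remark}

The next lemma is the core of the proof. It uses the classical fact that, under quadratic damping, the squared velocity solves a linear equation in the displacement (see, e.g., \cite{Cveticanin}). As in \cite{Haraux}, we argue directly with upper limits. We also use Barbalat's lemma \cite{Khalil}: if $y(t)$ has a finite limit and $\dot y$ is uniformly continuous, then $\dot y\to0$.

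\begin{lemma}\label{lem}
Let $k,b>0$. Let $D:\mathbb R\to\mathbb R$ be continuous, odd, strictly increasing, and concave on $[0,\infty)$. Let $(y,e)$ be a bounded $C^1$ solution on $[0,\infty)$ of
\begin{equation}\label{osc}
\dot y=ke,\qquad \dot e=s(t)-y-D(e),
\end{equation}
where $|s(t)|\le b$ for all large $t$. Then $D(\limsup|e|)<2b$.
\end{lemma}

\begin{proof}
Put $L=\limsup|e|$ and $Y=\limsup|y|$. We may assume $L>0$. Since $\dot e$ is bounded, Barbalat's lemma shows that $y$ does not converge. Hence $Y>0$, and $y$ is not eventually monotone, so $e$ has arbitrarily large zeros. Define
\[
a=D(L),\qquad p(t)=\frac{a\,e(t)^2}{L^2},\qquad \tau=\frac{kL^2}{2a},
\]
so that $\tau\dot p=\dot y\dot e$. Let $H$ solve
\begin{equation}\label{H}
\tau H'(x)+H(x)=b-x,\qquad H(-Y)=0.
\end{equation}
Explicitly,
\[
H(x)=b+\tau-x-(b+\tau+Y)\exp\big(-(x+Y)/\tau\big),
\]
so $H$ is strictly concave. Also $H\ge0$ on $[-Y,b]$, because $H(x)\exp(x/\tau)$ increases there by \eqref{H}.

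We claim that, for every $\delta>0$,
\begin{equation}\label{claim}
p\le H(y\sign(e))+\delta
\end{equation}
at all large times with $e\ne0$. Concavity of $D$ gives $ax^2/L^2\le ax/L\le D(x)$ on $[0,L]$. By continuity of $D$ and $H$, we can thus choose a zero $T$ of $e$ such that, for all $t\ge T$,
\[
|s|\le b,\quad p\le D(|e|)+\delta,\quad H\ge-\delta\ \text{ on }[-|y(t)|,b].
\]
Take $t>T$ with $e(t)\ne0$. By the symmetry $(y,e,s)\mapsto-(y,e,s)$, assume $e(t)>0$. Let $t_0\ge T$ be the last zero of $e$ before $t$, and set $h=p-H(y)-\delta$. From $0\le\dot e(t_0)=s(t_0)-y(t_0)$ we get $y(t_0)\le b$, hence $h(t_0)\le0$. On $[t_0,t]$ we have $\dot y\ge0$, so \eqref{osc} and \eqref{H} give
\[
\tau\dot h=\dot y\,\big(s-b+H(y)-D(e)\big)\le-\dot y\,h.
\]
Thus $h\exp(y/\tau)$ is nonincreasing on $[t_0,t]$. So $h(t)\le0$, which is \eqref{claim}.

Now apply \eqref{claim} along two sequences of times tending to infinity. Along the first, $|e|\to L$ and $y\sign(e)$ converges to some $x_*\in[-Y,Y]$; this gives $H(x_*)\ge a$. For the second, assume by symmetry that $\limsup y=Y$. Since $\liminf y<Y$, the function $y$ rises through all levels just below $Y$ at arbitrarily late times. So there is a sequence with $e>0$ and $y\to Y$, and $p\ge0$ gives $H(Y)\ge0$.

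The triangle with vertices $(\pm Y,0)$ and $(x_*,a)$, of area $aY$, therefore lies under the graph of the strictly concave function $H$. Integrating \eqref{H} over $[-Y,Y]$ yields
\[
2bY=\tau H(Y)+\int_{-Y}^{Y}H(x)\,dx>aY,
\]
that is, $D(L)<2b$.
\end{proof}

We call the closed loop \emph{practical finite-time stable} if there is a bounded set, independent of the initial condition, that its error state enters in finite time and does not leave again.

\smallskip
\noindent\textbf{Problem:} Show from Properties 1-3 that the controller of \cite{LLB} is practical finite-time stable, and that $\mathbf e$ reaches in finite time the region stated in \cite[Theorem~1]{LLB}.

\section{Sliding surface and adaptive control analysis}
We first recall the sliding variable, then bound the uncertainty (Sect.~\ref{sec:unc}), and finally analyze the closed loop (Sect.~\ref{sec:law}). The sliding variable of \cite{LLB} is
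\begin{equation}\label{surface}
\mathbf s=\dot{\mathbf e}+\mathbf w,\qquad
\mathbf w=\boldsymbol\lambda_1\mathbf e+\boldsymbol\lambda_2\mathbf z+\boldsymbol\lambda_3\Delta(\mathbf e).
\end{equation}
The three gain matrices are diagonal, with entries $\lambda_{1i},\lambda_{2i},\lambda_{3i}>0$. For $0<\gamma<1$ and $\varepsilon>0$,
\[
\Delta(x)=\begin{cases}
\sig^\gamma(x), & |x|>\varepsilon,\\
\alpha_1x+\alpha_2x|x|, & |x|\le\varepsilon,
\end{cases}
\]
where $\alpha_1=(2-\gamma)\varepsilon^{\gamma-1}$ and $\alpha_2=(\gamma-1)\varepsilon^{\gamma-2}<0$.

At $x=\varepsilon$ both branches have value $\varepsilon^\gamma$ and slope $\gamma\varepsilon^{\gamma-1}$. So $\Delta$ is odd and $C^1$, and its slope on $[0,\infty)$ is positive and decreases from $\alpha_1$. In particular, $\Delta$ is concave on $[0,\infty)$, and
\begin{equation}\label{Delta}
0<\Delta'(x)\le\alpha_1,\qquad |\Delta(x)|\le\varepsilon^\gamma+|x|^\gamma.
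\end{equation}

\subsection{Uncertainty bound}\label{sec:unc}
Substituting $\dot{\mathbf q}=\mathbf s-\mathbf w+\dot{\mathbf q}_d$ in \eqref{EL}, in the manner of Slotine and Li \cite{SlotineLi}, gives
\begin{align}
\mathbf M\dot{\mathbf s}&=\mathbf u-\mathbf C\mathbf s+\boldsymbol\varphi,\label{sdyn}\\
\boldsymbol\varphi&=\mathbf C(\mathbf w-\dot{\mathbf q}_d)+\mathbf M(\dot{\mathbf w}-\ddot{\mathbf q}_d)-\mathbf G-\mathbf F-\mathbf d.\nonumber
\end{align}
Let $\boldsymbol\xi$ stack the vectors $\mathbf e+\sig^\gamma(\mathbf e)$, $\dot{\mathbf e}$ and $\mathbf z$. Its norm dominates $\|\mathbf e\|$, $\|\dot{\mathbf e}\|$ and $\|\mathbf z\|$. Hence $\|\dot{\mathbf q}\|\le q_m+\|\boldsymbol\xi\|$ and, by the slope bound in \eqref{Delta},
\[
\|\mathbf w\|,\|\dot{\mathbf w}\|\le\kappa\|\boldsymbol\xi\|,\qquad
\kappa=\|\boldsymbol\lambda_1\|+\|\boldsymbol\lambda_2\|+\alpha_1\|\boldsymbol\lambda_3\|.
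\]
Properties 1-2 now give
\begin{equation}\label{phi}
\|\boldsymbol\varphi\|\le\theta_0^*+\theta_1^*\|\boldsymbol\xi\|+\theta_2^*\|\boldsymbol\xi\|^2,
\end{equation}
with the positive constants
\begin{gather*}
\theta_0^*=cq_m^2+m_2q_{mm}+g+fq_m+d,\\
\theta_1^*=cq_m(1+\kappa)+m_2\kappa+f,\qquad\theta_2^*=c\kappa.
\end{gather*}

\subsection{Adaptive closed loop}\label{sec:law}
The control and adaptive laws of \cite{LLB} are
\begin{align}
\mathbf u&=-\boldsymbol\Lambda\mathbf s-\Big(\sum_{j=0}^2\hat\theta_j\|\boldsymbol\xi\|^j\Big)\sign(\mathbf s)-\sigma\sig^v(\mathbf s),\label{u}\\
\dot{\hat\theta}_j&=\|\mathbf s\|\|\boldsymbol\xi\|^j-\beta_j\hat\theta_j^v,\quad\hat\theta_j(0)>0,\quad j=0,1,2,\label{adapt}
\end{align}
where $\boldsymbol\Lambda$ is positive definite, $\sigma,\beta_j>0$ and $0<v\le1$. Read $\hat\theta_j^v$ as zero if $\hat\theta_j<0$. Then $\dot{\hat\theta}_j\ge0$ whenever $\hat\theta_j\le0$, so $\hat\theta_j$ stays nonnegative and this convention is never active.

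With $\tilde\theta_j=\theta_j^*-\hat\theta_j$ and $r=(1+v)/2$, define
\begin{gather*}
V=\frac12\mathbf s^T\mathbf M\mathbf s+\frac12\sum_{j=0}^2\tilde\theta_j^2,\\
\eta=2^r\min\Big\{\frac{\sigma}{m_2^r},\frac{\min_j\beta_j}{1+v}\Big\},\quad
\omega=\frac2{1+v}\sum_{j=0}^2\beta_j(\theta_j^*)^{1+v}.
\end{gather*}

\begin{theorem}\label{thm}
Let Properties 1-3 and the bounds on $\dot{\mathbf q}_d,\ddot{\mathbf q}_d$ hold. Every maximal solution of \eqref{EL}, \eqref{u}, \eqref{adapt} is defined for all $t\ge0$, and:

(a) The closed loop, with error state $(\mathbf z,\mathbf e,\dot{\mathbf e},\tilde\theta)$, is practical finite-time stable. Moreover, let $0<\iota<1$ and $V_*=\big(\omega/((1-\iota)\eta)\big)^{1/r}$. Then $V(t)\le V_*$ for all
\begin{equation}\label{Ts}
t\ge T_s=\frac1{\iota\eta}\int_{V_*}^{\max\{V(0),V_*\}}\frac{dx}{x^r}.
\end{equation}

(b) Let $\bar s$ be any number such that $\max_i|s_i(t)|\le\bar s$ for all large $t$, for instance $\bar s=\sqrt{2V_*/m_1}$. Then, from some finite time on,
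\[
\|\mathbf e\|<\Phi=\sqrt n\max\Big\{\varepsilon,\frac{\bar s}{\min_i\lambda_{1i}},\Big(\frac{\bar s}{\min_i\lambda_{3i}}\Big)^{\frac1\gamma}\Big\}.
\]
\end{theorem}

\begin{proof}
\emph{Sliding variable and gains.} By \eqref{sdyn} and Property~3, $\dot V=\mathbf s^T(\mathbf u+\boldsymbol\varphi)-\sum_j\tilde\theta_j\dot{\hat\theta}_j$ almost everywhere. We have $\mathbf s^T\sign(\mathbf s)\ge\|\mathbf s\|$ and, since $1+v\le2$, also $\mathbf s^T\sig^v(\mathbf s)\ge\|\mathbf s\|^{1+v}$. On inserting \eqref{phi}-\eqref{adapt}, the terms $\tilde\theta_j\|\mathbf s\|\|\boldsymbol\xi\|^j$ cancel and leave
\[
\dot V\le-\sigma\|\mathbf s\|^{1+v}+\sum_{j=0}^2\beta_j\tilde\theta_j\hat\theta_j^v.
\]
Convexity of $x^{1+v}$, followed by $|\tilde\theta_j|\le\max\{\theta_j^*,\hat\theta_j\}$, gives
\[
(1+v)\tilde\theta_j\hat\theta_j^v\le(\theta_j^*)^{1+v}-\hat\theta_j^{1+v}\le2(\theta_j^*)^{1+v}-|\tilde\theta_j|^{1+v}.
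\]
By Property~2 and subadditivity of $x^r$,
\begin{equation}\label{Vdot}
\dot V\le-\eta V^r+\omega.
\end{equation}
Thus $\dot V\le-\iota\eta V^r$ wherever $V\ge V_*$. On the interval of existence, $V$ is therefore bounded, and separation of variables gives $V\le V_*$ for $t\ge T_s$.

\emph{Remaining states.} By \eqref{surface}, $\mathbf x=[z_i,e_i]^T$ satisfies
\[
\dot{\mathbf x}=\mathbf A\mathbf x+\begin{bmatrix}0\\ s_i-\lambda_{3i}\Delta(e_i)\end{bmatrix},\quad
\mathbf A=\begin{bmatrix}0&1\\-\lambda_{2i}&-\lambda_{1i}\end{bmatrix}.
\]
As $\mathbf A$ is Hurwitz, some $\mathbf P=\mathbf P^T>0$ solves $\mathbf A^T\mathbf P+\mathbf P\mathbf A=-\mathbf I$. By \eqref{Delta}, the derivative of $\mathbf x^T\mathbf P\mathbf x$ is at most
\[
-\|\mathbf x\|^2+2\|\mathbf P\|\|\mathbf x\|\big(|s_i|+\lambda_{3i}(\varepsilon^\gamma+\|\mathbf x\|^\gamma)\big).
\]
Since $\gamma<1$, this is below $-\|\mathbf x\|^2/2$ outside a ball that depends only on the design parameters and on a bound for $|s_i|$. Hence $\mathbf z$, $\mathbf e$ and $\dot{\mathbf e}=\mathbf s-\mathbf w$ are bounded, and the solution exists for all $t\ge0$. After $T_s$ we may use the bound $|s_i|\le\sqrt{2V_*/m_1}$, which is independent of the initial condition. So $\mathbf x$ enters a fixed sublevel set of $\mathbf x^T\mathbf P\mathbf x$ in finite time and stays there. This proves (a).

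\emph{Error region.} The bounded pair $(y,e)=(\lambda_{2i}z_i,e_i)$ solves \eqref{osc} with $k=\lambda_{2i}$, $s=s_i$ and $D(x)=\lambda_{1i}x+\lambda_{3i}\Delta(x)$. For $R=\Phi/\sqrt n\ge\varepsilon$, the definition of $\Phi$ gives
\begin{equation}\label{two}
D(R)=\lambda_{1i}R+\lambda_{3i}R^\gamma\ge\bar s+\bar s.
\end{equation}
Lemma~\ref{lem} thus applies with $b=D(R)/2$ and yields $D(\limsup|e_i|)<D(R)$. So $\limsup|e_i|<R$ for every $i$, and $\|\mathbf e\|<\sqrt nR=\Phi$ from some finite time on.
\end{proof}

\begin{remark}[A smaller region]
If $\bar s>0$, the choice $b=\bar s$ shows that $L_i=\limsup|e_i|$ satisfies
\[
\lambda_{1i}L_i+\lambda_{3i}\Delta(L_i)<2\bar s.
\]
In particular $L_i<2\bar s/\lambda_{1i}$, whatever $\varepsilon$, $\gamma$, $\lambda_{2i}$ and $\lambda_{3i}$ are. The factor two in Lemma~\ref{lem} cannot be lowered uniformly in $k$, even for linear $D$ \cite[Theorem~3.1]{GGGH}.
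\end{remark}

\section{Comparison with the original proof}
Table~\ref{tab} lists the ingredients of the two proofs. Inequality \eqref{Vdot} is the one through which \cite{LLB} obtains practical finite-time stability, by quoting a lemma from \cite{Wang}. Here its integral \eqref{Ts} covers $v<1$ and $v=1$ at once. The main difference is in the error region, where Lemma~\ref{lem} and the single line \eqref{two} replace the following argument.

\begin{table}[!t]
\caption{Ingredients of the two proofs}\label{tab}
\centering
\begin{tabular}{lcc}
\hline
 & Proof in \cite{LLB} & This proof\\
\hline
Auxiliary lemmas stated & 3 & 1\\
Further lemmas quoted on powers & 3 & 0\\
Split into $v<1$ and $v=1$ & yes & no\\
Split into $|e_i|>\varepsilon$ and $|e_i|\le\varepsilon$ & yes & no\\
Rewritings with state-dependent gains & 4 & 0\\
\hline
\end{tabular}
\end{table}

\begin{remark}[The gap that is closed]\label{rem:gap}
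In \cite[(27)-(30)]{LLB}, convergence of $e_i$ is first shown for $s_i=0$. Then $s_i$ is absorbed into gains such as $\lambda_{1i}-s_i/e_i$, and the conclusion is transferred wherever these gains are positive. However, $e_i$ may cross the band $|e_i|\le\bar s/\lambda_{1i}$ indefinitely often. Inside the band the energy $e_i^2+\lambda_{2i}z_i^2$ can grow, and the integrator then drives $e_i$ out again. If the transfer were valid, it would also give $\limsup|e_i|\le\bar s/\lambda_{1i}$ for $\lambda_{3i}=0$ and every forcing bounded by $\bar s$. This is false, since the worst case exceeds $4\bar s/(\pi\lambda_{1i})$ \cite[Theorem~3.1]{GGGH}. The radius $\Phi$ is nevertheless correct, because each of the two damping terms in \eqref{two} supplies one half of the required $2\bar s$.
\end{remark}

The proof in \cite{LLB} ends by naming an explicit region for $\mathbf z$. That region is not part of the theorem and is not claimed here; Theorem~\ref{thm}(a) gives ultimate boundedness of $\mathbf z$.

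\section{Conclusions and future work}
The stability theorem of \cite{LLB} follows from one Lyapunov inequality, a routine boundedness argument, and one comparison with a quadratically damped oscillator. As in \cite{LLB}, the theorem concerns the sign-type law \eqref{u}, and the time at which $\mathbf e$ enters its region is finite but not estimated. It would be useful to estimate this time, and to analyze the saturated law used in the autopilot tests of \cite{LLB}. For the latter, only a bound on $\mathbf s$ and the gains is missing, since the rest of the proof does not depend on the controller.

\end{document}
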